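# Comparison-Based Division of Chores with Unequal Entitlements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bundle comparisons are needed to divide $m$ indivisible chores among a fixed number of agents with additive costs and fixed, possibly unequal, entitlements. For equal entitlements, Lin, Liu, Tao and Zhou showed that $O(\log m)$ comparisons suffice for proportionality up to one item (PROP1). We determine how far this bound extends.

For two agents with entitlements $w$ and $1-w$, a weighted PROP1 allocation can be found with $O(\log m)$ comparisons if and only if $w$ is rational. If $w$ is irrational and not a Liouville number, which covers almost every $w$ and every algebraic irrational, the complexity is
$$\Theta\!\left(\frac{\log^2 m}{\log\log m}\right).$$

The lower bound holds for randomized algorithms, for identical costs in $[1,2]$, and for any fixed number of agents of whom one has such an entitlement. It persists when each agent may discard $m^{1/5}$ chores. It also separates comparisons from value queries, of which $O(\log m)$ suffice under identical costs. The matching algorithm is deterministic and allows different additive costs. For $n$ agents, it guarantees weighted proportionality up to $n-1$ chores.

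## 1 Introduction

Since Steinhaus [14], a basic goal of fair division has been to give every participant her due share. We consider a set $M$ of $m$ indivisible chores and $n$ agents, where agent $i$ has a nonnegative additive cost function $c_i$. Proportionality asks that she bear cost at most $c_i(M)/n$. A single chore can make this impossible, so one usually lets her disregard one chore of her bundle. The resulting notion is proportionality up to one item (PROP1). Envy-freeness up to one item (EF1) relaxes envy-freeness in the same way.

In the comparison model of Bu et al. [3], an algorithm learns about costs only by asking an agent which of two bundles she prefers. Lin, Liu, Tao and Zhou [10] showed that very few such questions are needed for chores. They find a PROP1 allocation with $O(n^3\log m)$ comparisons, a contiguous PROP1 allocation with $O(n^5\log m)$, and an EF1 allocation for three agents with $O(\log m)$. They later extended the last bound to every fixed $n$ [11]. In all these results, the dependence on $m$ is optimal.

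These results assume that the agents have equal obligations. In many applications they do not, as when employees work different hours. Agent $i$ then has an entitlement $w_i$, and her share is $w_i c_i(M)$. The weighted notions, WPROP1 and WEF1, can still always be satisfied [2, 9, 16]. Rankings of single chores even suffice to find such allocations [16], but eliciting the rankings takes at least linearly many comparisons.

> **Question 1.** *Do the logarithmic comparison bounds survive when entitlements are unequal?*

A comparison tests only the ratio $1:1$. Any other ratio has to be assembled from several near-ties between bundles, and each near-tie seems to need a binary search of its own.

> **Question 2.** *How many comparisons does it take to divide chores in a prescribed ratio?*

### 1.1 Our Contributions and Techniques

Both answers depend on the arithmetic of the entitlements. Throughout, $n$ and the entitlements are fixed and $m$ grows. We write WPROP$t$ for weighted proportionality up to $t$ chores.

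**A Lower Bound via Nearly Tied Comparisons.** We perturb equal costs by Gaussian noise and mark the comparisons that come out nearly tied. An algorithm making $T$ comparisons collects only $O(T/\log m)$ marks. The costs can then be moved in any direction orthogonal to the marked comparisons without changing an answer. Hence a bundle $X$ can reliably have a $w$-fraction of the total cost only if $\mathbf 1_X-w\mathbf 1$ is close to the span of the marked comparisons. These are $\{-1,0,1\}$-vectors, so $r$ marks force $w$ to be close to a fraction with denominator at most $(r+1)!$.

**Result 1** (Theorem 3.5). *Let $n\ge2$ and $t\le m^{1/5}$. If some entitlement is irrational, finding a WPROP$t$ allocation requires $\omega(\log m)$ comparisons. If some entitlement is irrational and non-Liouville, it requires $\Omega(\log^2m/\log\log m)$. Both bounds hold for randomized algorithms and identical additive costs in $[1,2]$.*

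WEF1 implies WPROP1, and contiguity only restricts the output. So none of the three logarithmic bounds of [10] above extends to arbitrary entitlements. The bound $\Omega(\log^2m/\log\log m)$ also holds for suitable rational entitlements with $O(\log m)$ bits.

**A Matching Algorithm via Hadamard Matrices.** A simple algorithm handles one binary digit of $w$ per binary search and uses $O(\log^2m)$ comparisons. To save the last factor, we work in base $k\approx\log m/\log\log m$. A Hadamard matrix satisfies $H^\top H=kI$, so $2k$ equations between bundles can multiply $k$ different quantities by $k$. These equations must be solved simultaneously, which we do by interleaving $2k$ binary searches. Only agent 1 takes part in this step. If agent 2 disagrees with an equation, the disagreement yields a trade that compensates her.

**Result 2** (Theorem 4.7). *For additive costs and any fixed entitlements, a WPROP$(n-1)$ allocation can be computed deterministically with $O(\log^2m/\log\log m)$ comparisons. If all entitlements are rational, $O(\log m)$ comparisons suffice. For two agents, the allocation is WPROP1.*

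### 1.2 Related Work

**Query Complexity for Indivisible Items.** The closest work is [10]. We adopt its idea of maintaining a partial proportional allocation, and we use its PROP1 algorithm for rational entitlements. For goods, Bu et al. [3] obtained PROP1 with $O(n^4\log m)$ comparisons, and Yamagata and Sumita [17] reduced this to $O(n^2+n\log^3n\log m)$. Value queries were studied in [12, 5]. Feige [6] proved an $\Omega(n\log(m/n))$ communication bound for PROP1 allocations of goods. These results concern equal entitlements, and their lower bounds for finding PROP1 or EF1 allocations are logarithmic in $m$ for fixed $n$.

**Unequal Shares of a Cake.** Repeated halving is a classical way to divide a cake in unequal shares [13], and Lemma 4.2 is a discrete relative of this idea. Cseh and Fleiner [4] showed that the worst-case number of Robertson–Webb queries grows logarithmically with the common denominator. Those queries are numerical, so with identical valuations a single cut realizes any ratio. Our passage from two agents to $n$ agents follows Fink [7].

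**Coin Weighing.** Håstad [8] and Alon and Vu [1] showed that linear systems of size $r$ with unit coefficients can encode numbers of size $r^{\Theta(r)}$. In particular, $\Theta(\log m/\log\log m)$ weighings are necessary and sufficient to test whether $m$ coins with two possible weights are all equal [1]. Our use of determinant bounds and Hadamard matrices comes from this line of work. In our setting the weights are arbitrary, and the balanced weighings must themselves be searched for. The search adapts iterative refinement from numerical linear algebra [15].

## 2 Preliminaries

Each agent $i\in[n]$ has an additive cost function $c_i:2^M\to\mathbb R_{\ge0}$ and a publicly known entitlement $w_i>0$, with $\sum_iw_i=1$. An allocation $(X_1,\dots,X_n)$ is an ordered partition of $M$.

**Definition 2.1 (Comparison Model).** A query names an agent $i$ and bundles $X,Y\subseteq M$. It reveals whether $c_i(X)\le c_i(Y)$.

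We count queries in the worst case. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

**Definition 2.2 (WPROP$t$).** An allocation is WPROP$t$ if every agent $i$ has a set $Z\subseteq X_i$ with $|Z|\le t$ and $c_i(X_i\setminus Z)\le w_ic_i(M)$.

**Definition 2.3 (WEF1).** An allocation is WEF1 if, whenever $X_i\neq\emptyset$, a chore $e\in X_i$ that is costliest for $i$ satisfies $c_i(X_i\setminus\{e\})/w_i\le c_i(X_j)/w_j$ for all $j$.

Multiplying by $w_j$ and summing over $j$ shows that WEF1 implies WPROP1.

We identify bundles with their indicator vectors and write $c(a)=\sum_e a_ec(e)$ for $a\in\mathbb R^M$. A *signed bundle* is a vector in $\{-1,0,1\}^M$. A comparison is exactly a test of $c_i(a)\le0$ for a signed bundle $a$.

Logarithms are binary, $L=\lceil\log m\rceil$, and $\operatorname{dist}$ is Euclidean distance. We write $\operatorname{frac}(x)$ for the fractional part of $x$, and $\|x\|_{\mathbb Z}$ for its distance to the nearest integer. An irrational $w$ is *non-Liouville* if there is $\kappa>0$ with $\|Qw\|_{\mathbb Z}\ge Q^{-\kappa}$ for all integers $Q\ge2$. All algebraic irrationals and Lebesgue-almost all real numbers have this property.

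## 3 Lower Bound on the Query Complexity of WPROP1

In this section, all agents share one cost function $c$. We study the task of finding a bundle $X$ with
$$|c(X)-w\,c(M)|\le m^{1/4}\tag{3.1}$$
for a given $w\in(0,1)$. We assume that $m$ exceeds a suitable absolute constant, and define
$$\varepsilon=m^{-1/40},\qquad Q=\min\{Q'\in\mathbb Z_{\ge1}:\|Q'w\|_{\mathbb Z}\le\varepsilon\}.$$
Dirichlet's approximation theorem gives $Q\le1/\varepsilon$. We assume $Q\ge2$, and let $s\ge1$ be the largest integer with $s!<Q$.

### 3.1 The Span of Nearly Tied Comparisons

We first show that fewer than $s$ near-ties cannot express the ratio $w$.

**Lemma 3.1.** *Let $c\in[1,2]^M$. Let $W$ be spanned by fewer than $s$ signed bundles $a$, each with $|c(a)|\le\sqrt m$. Then every bundle $X$ satisfies $\operatorname{dist}(\mathbf 1_X-w\mathbf 1,W)>\varepsilon^{-14}$.*

*Proof.* Put $v=\mathbf 1_X-w\mathbf 1$, and suppose that $\|v-h\|_2\le\varepsilon^{-14}$ for some $h\in W$. Let $G=\{e:|v_e-h_e|\le\varepsilon^4\}$. Then $|M\setminus G|\le\varepsilon^{-36}=\varepsilon^4m$.

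Restrict the given signed bundles to $G$, and let the columns of a matrix $B$ be a maximal independent subfamily. If $B$ has $r$ columns, then $(r+1)!<Q\le1/\varepsilon$. We distinguish two cases.

*Case 1: $\mathbf 1_G=B\nu$ for some $\nu$.* Cramer's rule, applied to $r$ independent rows, gives $|\nu_j|\le r!$. Hence $\|\nu\|_1\le1/\varepsilon$. The cost of each column is at most $\sqrt m+2\varepsilon^4m\le3\varepsilon^4m$ in absolute value. Therefore $c(G)\le3\varepsilon^3m$, which contradicts $c(G)\ge|G|\ge m/2$.

*Case 2: $[B\mid\mathbf 1_G]$ has rank $r+1$.* Choose $r+1$ rows with nonzero determinant $\Delta$. Let $y$ be the vector of cofactors of the last column, extended by zeros. Then $y$ is integral and orthogonal to the columns of $B$, and
$$\langle y,\mathbf 1\rangle=\Delta,\qquad 1\le|\Delta|\le\|y\|_1\le(r+1)!<Q.$$
In particular $\langle y,h\rangle=0$, so
$$|\langle y,\mathbf 1_X\rangle-\Delta w|=|\langle y,v-h\rangle|\le\|y\|_1\,\varepsilon^4\le\varepsilon.$$
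This contradicts the minimality of $Q$. ∎

### 3.2 The Construction of Hard Instances

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^M$, and set $c=\frac32\mathbf 1+\varepsilon\gamma$. Then $c\in[1,2]^M$ except with probability at most $2m\exp(-1/(8\varepsilon^2))=O(\varepsilon)$.

Fix a deterministic algorithm making at most $T\le(s\log m)/160$ comparisons. Note that $T=O(\log^2m)$. We view the algorithm as a binary tree of depth at most $T$, completed arbitrarily so that it runs on every real vector $c$. Let $a_1,a_2,\dots$ be the signed bundles that it queries.

**Marking Procedure.** For the analysis, draw thresholds $\omega_1,\dots,\omega_T$ uniformly from $[0,\varepsilon]$, independently of each other and of $\gamma$. Let $W_{j-1}$ be the span of the queries marked before step $j$, and let $d_j=\operatorname{dist}(a_j,W_{j-1})$. If $d_j>0$, define
$$R_j=\frac{|c(a_j)|}{\varepsilon d_j},$$
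and mark $a_j$ when $R_j\le\omega_j$. If $d_j=0$, leave it unmarked. Every marked query satisfies $|c(a_j)|\le d_j\le\sqrt m$.

The *record* of a run consists of its leaf and its set of marked indices. There are at most $4^T$ records. A record determines the output $X$ and the span $W$ of all marked queries.

**Lemma 3.2.** *The probability that at least $s$ queries are marked is at most $\sqrt\varepsilon$.*

*Proof.* Fix a leaf and $s$ linearly independent queries $b_1,\dots,b_s$, in their order on its path. Let $\delta_l$ be the distance from $b_l$ to the span of $b_1,\dots,b_{l-1}$. If these are the first $s$ marked queries, then $|c(b_l)|\le\varepsilon^2\delta_l$ for all $l$.

We bound the probability of these $s$ inequalities without conditioning on the leaf. Given $c(b_1),\dots,c(b_{l-1})$, the variable $c(b_l)$ is Gaussian with standard deviation $\varepsilon\delta_l$. Its inequality therefore has conditional probability at most $2\varepsilon/\sqrt{2\pi}\le\varepsilon$. A union bound over leaves and index sets gives $4^T\varepsilon^s\le\varepsilon^{s/2}\le\sqrt\varepsilon$. ∎

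Call a run *stable* if no index $j$ with $d_j>0$ satisfies $\omega_j<R_j\le\omega_j+\varepsilon^2$.

**Lemma 3.3.** *A run is stable with probability at least $1-T\varepsilon$. Suppose that the run on $\gamma$ is stable, $u$ is a unit vector orthogonal to $W$, and $|\lambda|\le\varepsilon^2$. Then the run on $\gamma+\lambda u$ with the same thresholds has the same record.*

*Proof.* The value $R_j$ is determined by $\gamma$ and $\omega_1,\dots,\omega_{j-1}$. So index $j$ violates stability with probability at most $\varepsilon^2/\varepsilon$, which proves the first claim.

For the second, suppose inductively that the two runs agree before step $j$. If $a_j$ is marked in the original run or $d_j=0$, then $a_j\in W$ and its cost is unchanged. Otherwise $|c(a_j)|>\varepsilon d_j(\omega_j+\varepsilon^2)$. Since $u\perp W_{j-1}$, the cost changes by $\varepsilon|\lambda\langle a_j,u\rangle|\le\varepsilon^3d_j$. Thus it keeps its sign, and $a_j$ remains unmarked. ∎

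**Lemma 3.4.** *For every randomized algorithm making at most $(s\log m)/160$ comparisons, there is $c\in[1,2]^M$ on which the output satisfies (3.1) with probability $O(m^{-1/80})$. The implied constant is absolute.*

*Proof.* Consider first a deterministic algorithm, and fix the thresholds. For a record $\rho$, let $\Omega_\rho$ be the set of vectors $\gamma$ that produce it, and put $v=\mathbf 1_X-w\mathbf 1$. Call $\rho$ *far* if $\operatorname{dist}(v,W)>\varepsilon^{-14}$. For a far record, let $u_\rho$ be the normalized projection of $v$ onto $W^\perp$, so that $\langle v,u_\rho\rangle>\varepsilon^{-14}$. Let $Z_\rho$ be the set of $\gamma\in\Omega_\rho$ for which the run is stable, (3.1) holds, and $|\langle\gamma,u_\rho\rangle|\le1/\varepsilon$.

Take a line parallel to $u_\rho$ that meets $Z_\rho$ at a point $\gamma_0$. By Lemma 3.3, $\Omega_\rho$ contains the segment of length $2\varepsilon^2$ centered at $\gamma_0$. The Gaussian density varies on this segment by a factor of at most $\exp(2\varepsilon^2(1/\varepsilon+\varepsilon^2))\le2$.

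Along the line, $c(v)$ changes at a rate above $\varepsilon^{-13}$, whereas (3.1) says $|c(v)|\le\varepsilon^{-10}$. So the points of $Z_\rho$ on the line lie in a subsegment of length at most $2\varepsilon^3$. Integrating over all such lines gives $\Pr[Z_\rho]\le2\varepsilon\Pr[\Omega_\rho]$.

Now suppose that $c\in[1,2]^M$ and (3.1) holds. By Lemma 3.1, a record with fewer than $s$ marks is then far. Hence one of the following events occurs.

- At least $s$ queries are marked. This has probability at most $\sqrt\varepsilon$.
- The run is not stable. This has probability at most $T\varepsilon$.
- Some far record has $|\langle\gamma,u_\rho\rangle|>1/\varepsilon$. This has probability at most $2\cdot4^T\exp(-1/(2\varepsilon^2))$.
- Some far record has $\gamma\in Z_\rho$. This has probability at most $2\varepsilon$, because the sets $\Omega_\rho$ are disjoint.

The total is $O(\sqrt\varepsilon)=O(m^{-1/80})$. The lemma follows by averaging over the coins of a randomized algorithm and conditioning on $c\in[1,2]^M$. ∎

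**Theorem 3.5.** *Fix $n\ge2$ and the entitlements, and let $t\le m^{1/5}$. On instances with identical additive costs in $[1,2]$, every randomized algorithm for WPROP$t$ makes*

1. *$\Omega(\log m)$ comparisons;*
2. *$\omega(\log m)$ comparisons if some entitlement is irrational;*
3. *$\Omega(\log^2m/\log\log m)$ comparisons if some entitlement is irrational and non-Liouville.*

*Proof.* In a WPROP$t$ allocation, the numbers $c(X_i)-w_ic(M)$ are at most $2t$ and sum to zero. Each therefore has absolute value at most $2nt$, which is at most $m^{1/4}$ for large $m$. So $X_i$ satisfies (3.1) with $w=w_i$, and Lemma 3.4 shows that more than $(s\log m)/160$ comparisons are needed.

For fixed $w\in(0,1)$ and large $m$, we have $Q\ge2$ and $s\ge1$. If $w$ is irrational, then $Q$ and $s$ tend to infinity with $m$. If it is also non-Liouville, then $Q\ge m^{1/(40\kappa)}$, and $(s+1)!\ge Q$ gives $s=\Omega(\log m/\log\log m)$. ∎

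*Remark.* Lemma 3.4 is uniform in $w$. If $w$ has reduced denominator $q$ with $3\le q<m^{1/40}$, then $Q=q$ and the bound is $\Omega(\log m\cdot\log q/\log\log q)$.

*Remark.* Under identical costs, $O(n\log m)$ value queries give WPROP1 for any entitlements. For each $j<n$, use binary search to cut after the shortest prefix of cost at least $(w_1+\dots+w_j)c(M)$. The $j$-th block without its last chore then costs at most $w_jc(M)$.

## 4 Upper Bound on the Query Complexity of WPROP1

Until Theorem 4.7, we consider two agents with arbitrary additive costs.

**Definition 4.1 (Split).** For $w\in[0,1]$, a *$w$-split* of a bundle $S$ is a partition $(X_1,X_2,U)$ of $S$ with $c_1(X_1)\le w\,c_1(S)$ and $c_2(X_2)\le(1-w)c_2(S)$. We call $U$ its *pool*.

A $w$-split of $M$ with at most two chores in the pool gives a WPROP1 allocation, since each agent can take one of them.

**Algorithm Overview.** Section 4.1 handles one binary digit of $w$ per binary search. We use it for the first $O(\log\log m)$ digits. Sections 4.2 and 4.3 handle the remaining digits together, using only agent 1. They produce a signed bundle of the required cost and a short list of near-ties that certifies this cost. Section 4.4 lets agent 2 inspect the list and turns the outcome into a split.

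### 4.1 Computation of Splits by Halving

An *$r$-step cut* of $S$ under a cost function $c$ is the following binary search. Start with $(P,D,P')=(\emptyset,S,\emptyset)$. For at most $r$ steps, and while $|D|\ge2$, divide $D$ into $D'$ and $D''$ of sizes differing by at most one. If $c(P\cup D')\le c(D''\cup P')$, move $D'$ to $P$. Otherwise move $D''$ to $P'$.

The two *sides* $P,P'$ always cost at most $c(S)/2$ each. Hence they also cost at least $c(S)/2-c(D)$ each. The final *middle* $D$ has at most $\lceil|S|/2^r\rceil$ chores. An $L$-step cut is called *exact*, and its middle has at most one chore.

**Lemma 4.2.** *Let $w\in[0,1)$ and let $K\ge0$ be an integer. A $\operatorname{frac}(2^Kw)$-split of $S$ with pool size $u$ can be turned into a $w$-split of $S$ with $O(KL)$ comparisons. The new pool has at most two chores if $u\le2^K$, and at most one if $u=0$.*

*Proof.* We first turn an $x$-split $(X_1,X_2,U)$ into an $x/2$-split. Make an exact cut of $X_1$ under $c_1$, with middle $D$. Agent 2 takes the side that is cheaper for her, and agent 1 keeps the other. Next choose two disjoint subsets of $U\cup D$, each of size $\lfloor|U\cup D|/2\rfloor$. Agent 2 takes the one that is cheaper for her, and the rest of $U\cup D$ is the new pool.

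Agent 1 now has cost at most $c_1(X_1)/2\le xc_1(S)/2$. Agent 2 has cost at most
$$c_2(X_2)+\tfrac12c_2(S\setminus X_2)=\tfrac12\bigl(c_2(S)+c_2(X_2)\bigr)\le(1-x/2)\,c_2(S).$$
The new pool has size at most $\lfloor|U|/2\rfloor+1$. Exchanging the roles of the agents gives a $(1+x)/2$-split with the same bound.

If $x=\operatorname{frac}(2^jw)$, then $\operatorname{frac}(2^{j-1}w)$ equals $x/2$ or $(1+x)/2$. So $K$ steps lead to a $w$-split. Its pool has size at most $2+(u-2)/2^K$, which is below $3$ when $u\le2^K$. A pool of size at most one keeps size at most one. ∎

Two starting points need no queries. The first is $(\emptyset,\emptyset,M)$, which is a split for every ratio. With $K=L$, it gives WPROP1 using $O(\log^2m)$ comparisons. The second is the $0$-split $(\emptyset,S,\emptyset)$. It gives a $w$-split with pool size at most one whenever $2^Kw$ is an integer.

**Lemma 4.3.** *If $w=p/q\in(0,1)$, a $w$-split of $M$ with pool size at most two can be computed with $O(q^3\log m)$ comparisons.*

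*Proof.* We use the following result of [10, Section 3.1]. For $q$ agents with additive costs, $O(q^3\log m)$ comparisons yield a partial allocation in which each agent $i$ has cost at most $c_i(M)/q$ and fewer than $q$ chores are unallocated.

Let $K=\lceil\log q\rceil$ and $\operatorname{frac}(2^Kw)=p'/q$. Apply the result to $p'$ copies of agent 1 and $q-p'$ copies of agent 2. Merging the bundles of the copies gives a $p'/q$-split with pool size below $2^K$. Now apply Lemma 4.2. ∎

### 4.2 Chains and Rulers

In this subsection, $c=c_1$. Let $S$ have cost $\sigma>0$. A *chain* of length $h$ on $S$ starts from $S_0=S$. For $l=1,\dots,h$, it cuts $S_{l-1}$ into a middle $D_l$ and sides $P_l,S_l$, named so that $|S_l|\le|P_l|$. If every middle costs at most $\delta$, induction gives
$$2^{-l}\sigma-2\delta\ \le\ c(P_l),\,c(S_l)\ \le\ 2^{-l}\sigma.\tag{4.1}$$
The same bounds hold for any side reached by $l$ successive cuts with such middles.

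Let $D$ be the costliest middle of the chain. We call the chain *accurate* if $c(D)\le c(S_h)$, which can be tested with $h$ comparisons. By (4.1), an accurate chain has $c(D)\le2^{-h}\sigma$, and any other chain has $c(D)>2^{-h}\sigma/3$.

Put $\tau=2^{-h}\sigma$. For an integer $y$ with $0\le y<2^h$, write $y=\sum_{l\in I}2^{h-l}$ and define $G(y)=\sum_{l\in I}P_l$ and $G(-y)=-G(y)$. If the chain is accurate, then
$$|c(G(y))-y\tau|\le2h\tau\qquad\text{for all }|y|<2^h.\tag{4.2}$$
We call such a family of signed bundles an *$h$-ruler* on $S$. We need rulers at many scales, and building all of them with exact cuts would be too expensive.

**Lemma 4.4.** *Let $b\ge4$ be even. There is a procedure that, given $S$ with $c(S)=\sigma>0$, returns one of the following:*

- *a chore of cost at least $2^{-2b}\sigma/3$;*
- *a number $h\in\{b,2b\}$, an $h$-ruler on $S$, and a bundle $S'\subseteq S$ with $c(S')\ge2^{-h/2}\sigma/3$.*

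*If the procedure is repeated with $S'$ in place of $S$, it returns a chore within $O(L/b+\sqrt L)$ calls. These calls use $O(bL^{3/2})$ comparisons in total.*

*Proof.* Build a chain of length $b$ using $(\lceil\sqrt L\rceil+1)$-step cuts. If it is accurate, return its ruler and $S'=S_{b/2}$. By (4.1), $c(S')\ge(2^{-b/2}-2^{1-b})\sigma\ge2^{-b/2}\sigma/3$. Moreover, $|S'|\le2^{-b/2}|S|$.

Otherwise, its costliest middle $D$ has $c(D)>2^{-b}\sigma/3$. If $D$ is a single chore, return it. If not, then $|D|\le2^{-\sqrt L}|S|$, and we build a second chain on $S$, of length $2b$, using exact cuts. If the second chain is accurate, return its ruler and $S'=D$. If it is not, its costliest middle is a single chore of cost above $2^{-2b}\sigma/3$, and we return that chore.

The bundle $S'$ is never empty. So there are at most $2L/b$ calls in which the first chain is accurate, each using $O(b\sqrt L)$ comparisons. There are at most $\sqrt L+1$ other calls, each using $O(bL)$ comparisons. ∎

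### 4.3 Computation of a Certificate

The next lemma is the source of the $\log\log m$ saving.

**Lemma 4.5.** *There are integers $g$ and $\Lambda$, depending only on $m$, with $2\le2^g\le\Lambda\le L^{O(1)}$ and the following property. Let $\theta\in[0,1)$ and $c_1(M)>0$. With $O(L^2/\log L)$ comparisons to agent 1, we can find $\theta'\in[\theta-1/m,\theta]$, a chore $z$, a signed bundle $V_1$, and a list $\mathcal R$ of $O(L/\log L)$ signed bundles such that:*

1. *$|c_1(a)|\le\Lambda\,c_1(z)$ for every $a\in\mathcal R$;*
2. *every additive cost function $c$ satisfies $|2^gc(V_1)-\theta'c(M)|\le\Lambda\max_{a\in\mathcal R}|c(a)|$.*

*Proof.* Let $k\ge2$ be the least power of two with $k^k\ge m$, so $k=O(L/\log L)$. Let $H\in\{-1,1\}^{k\times k}$ be Sylvester's Hadamard matrix, which satisfies $H^\top H=kI$. Truncate the base-$k$ expansion of $\theta$ to
$$\theta'=\sum_{j=1}^kd_jk^{-j},\qquad d_j\in\{0,\dots,k-1\}.$$
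Define $g$ by $2^g=512k^4$. Let $b$ be the least positive even integer with $2^{b/2}\ge384k^2b$. Then $g,b=O(\log k)$. Set $\Lambda=2^{2b+1}+2^g(k+1+2g)$.

**Step 1: Set Up the Equations.** Build a chain $(P_l,D_l,S_l)_{l\le g}$ on $M$, using exact cuts under $c_1$. For $j\in[k]$, write $d_j2^{-g}=\sum_{l\in I_j}2^{-l}$ with $I_j\subseteq\{2,\dots,g\}$, and let $C_j=\sum_{l\in I_j}P_l$.

Cut $P_1$ recursively into $8k$ *parts* by exact cuts, setting the middles aside. So far we have used $O(kL)$ comparisons.

We maintain $2k$ signed bundles $V_1,\dots,V_k,Y_1,\dots,Y_k$, called *variables*. Each variable $V$ owns two of the parts, each ordered arbitrarily. Its possible values are $V(p)$ for integers $p$. For $p\ge0$, $V(p)$ consists of the first $p$ chores of its first part. For $p<0$, it is the negative of the first $|p|$ chores of its second part. Thus $V(p+1)-V(p)$ is a single chore, and every difference $V(p)-V(p')$ is a signed bundle. Initially all variables are zero. One further part is reserved for rulers.

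With the convention $V_{k+1}=0$, define
$$E_i=Y_i-\sum_{j=1}^kH_{ij}V_j,\qquad F_j=\sum_{i=1}^kH_{ij}Y_i-V_{j+1}-C_j\qquad(i,j\in[k]).$$
These are signed bundles, because the terms in each have disjoint supports. Since $H^\top H=kI$,
$$F_j-\sum_iH_{ij}E_i=kV_j-V_{j+1}-C_j.\tag{4.3}$$
The list $\mathcal R$ consists of all $E_i$, all $F_j$, and the $2g$ signed bundles $D_l$ and $P_l-S_l$.

**Step 2: Verify Property 2.** This property holds for any values of the variables. Let $c$ be additive and $\xi=\max_{a\in\mathcal R}|c(a)|$. Both $c(P_l)$ and $c(S_l)$ are within $\xi$ of $c(S_{l-1})/2$. By induction, they are within $2\xi$ of $2^{-l}c(M)$. Hence (4.3) gives
$$\bigl|k\,c(V_j)-c(V_{j+1})-d_j2^{-g}c(M)\bigr|\le(k+1+2g)\xi.$$
Multiply by $k^{-j}$ and sum over $j$. The terms with variables telescope to $c(V_1)$, so $|c(V_1)-2^{-g}\theta'c(M)|\le(k+1+2g)\xi$. This proves property 2.

**Step 3: Initialize the Search.** From now on $c=c_1$, normalized in the analysis so that $c(M)=1$. Let $z_0$ be the costliest chore in any middle from Step 1. If $c(z_0)>c(S_g)$, then (4.1) gives $c(z_0)>2^{-g}/3$. Property 1 then holds with $z=z_0$, since $|c(a)|\le1$ for every signed bundle $a$.

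So assume $c(z_0)\le c(S_g)\le2^{-g}$. By (4.1), every part costs at least $1/(16k)-2^{1-g}\ge1/(32k)$.

Let $x\in\mathbb R^{2k}$ list the costs of the variables. The costs of the $E_i$ and $F_j$ form the vector $Ax-\beta$. Here $A$ is a known $\{-1,0,1\}$-matrix, and $\beta$ has entries $0$ and $c(C_j)$. We claim that $A$ is invertible and
$$\|A^{-1}\|_\infty\le4k.\tag{4.4}$$
Suppose $\|Av\|_\infty\le1$, and let $\mu$ be the largest absolute value among the first $k$ coordinates of $v$. The linear part of (4.3) gives $k\mu\le\mu+k+1$, so $\mu\le3$. The rows for the $E_i$ then bound the other coordinates by $3k+1\le4k$. This proves the claim.

Let $x^*=A^{-1}\beta$. This vector is fixed but unknown, and $\|x^*\|_\infty\le4k\cdot k2^{-g}=1/(128k^2)$. We proceed in rounds and maintain two invariants.

- **(I1)** We have a bundle $S$ inside the reserved part, of cost $\sigma>0$, with $\|x-x^*\|_\infty\le\sigma/(4k)$.
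- **(I2)** For the $j$-th variable $V$, we have integers $\ell<u$ with $c(V(\ell))\le x_j^*\le c(V(u))$. We call $[\ell,u]$ its *bracket*.

Initially $S$ is the whole reserved part, and each bracket is the full range of its variable. Both invariants hold because every part costs at least $1/(32k)$.

Each round begins by applying Lemma 4.4 to $S$. If it returns a chore, we stop. Otherwise we obtain an $h$-ruler $G$ and a bundle $S'$, and we perform Steps 4 and 5. Put $\tau=2^{-h}\sigma$ and $\Gamma=16kh$. For both $h=b$ and $h=2b$, the choice of $b$ ensures
$$2^{h/2}\ge24k\Gamma.\tag{4.5}$$

**Step 4: Measure the Errors.** By (I1), each $a\in\{E_i,F_j\}$ has $|c(a)|\le\sigma/2$. By (4.2) and (4.5), this cost lies strictly between those of $G(1-2^h)$ and $G(2^h-1)$. The vector $a-G(y)$ is a signed bundle, since the supports are disjoint. So bisection finds, with $O(h)$ comparisons, an integer $y$ such that $c(G(y-1))<c(a)\le c(G(y))$. This does not require $c(G(y))$ to be monotone in $y$. By (4.2), $|c(a)-y\tau|\le3h\tau$.

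Collect these integers in a vector, apply $A^{-1}$, and round the result to an integer vector $\nu$. By (4.4),
$$\|x-x^*-\tau\nu\|_\infty\le(12kh+1)\tau.\tag{4.6}$$
Moreover, $|\nu_j|+\Gamma\le2^h/(4k)+2\Gamma<2^h$, so $G(\nu_j\pm\Gamma)$ is defined.

**Step 5: Resume the Binary Searches.** Let $V$ be the value of the $j$-th variable at the start of the round. For a position $p$, put $\Delta=c(V(p))-x_j^*$ and consider the signed bundles
$$N^\pm=V(p)-V+G(\nu_j\pm\Gamma).$$
By (4.2) and (4.6), $c(N^\pm)$ differs from $\Delta\pm\Gamma\tau$ by at most $(12kh+1+2h)\tau\le(\Gamma-1)\tau$. Two comparisons therefore classify $p$ as follows.

- If $c(N^+)\le0$, then $\Delta\le-\tau$, and $p$ is *low*.
- If $c(N^-)>0$, then $\Delta>\tau$, and $p$ is *high*.
- Otherwise $|\Delta|\le2\Gamma\tau$, and $p$ is *close*.

Repeatedly classify $p=\lfloor(\ell+u)/2\rfloor$ and act as follows.

- If $p$ is high, set $u=p$. Note that $p>\ell$ by (I2).
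- If $p$ is low and $p>\ell$, set $\ell=p$.
- If $p$ is low and $p=\ell$, then $u=\ell+1$. By (I2), the chore $V(u)-V(\ell)$ costs at least $\tau$. Stop the whole search with this chore.
- If $p$ is close, record $V(p)$ as the next value of the variable. Leave its bracket as it is and turn to the next variable.

Once all variables have next values, adopt them and replace $S$ by $S'$. Invariant (I2) is preserved by construction. Invariant (I1) is preserved because (4.5) gives
$$2\Gamma\tau\le\frac{2^{-h/2}\sigma}{12k}\le\frac{c(S')}{4k}.$$

**Step 6: Verify Property 1 and Count Queries.** The search ends with a chore $z_1$ of cost at least $2^{-2b}\sigma/3$, where $\sigma$ refers to the last round. We output the variables from the start of that round, and let $z$ be the costlier of $z_0$ and $z_1$. By (I1),
$$|c(E_i)|,\ |c(F_j)|\le\sigma/2\le2^{2b+1}c(z).$$
Also $|c(P_l-S_l)|\le c(D_l)\le c(z)$. This proves property 1.

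The rulers use $O(bL^{3/2})$ comparisons in total. In each of the $O(L/b+\sqrt L)$ rounds, Step 4 and the close positions use $O(kb)$ comparisons. Brackets are never reset, so each variable meets only $O(L)$ low or high positions over the entire search. The total is $O(kL+bL^{3/2})=O(L^2/\log L)$. ∎

### 4.4 The Construction of WPROP1 Allocations

**Lemma 4.6.** *For every fixed $w\in(0,1)$, a $w$-split of $M$ with pool size at most two can be computed with $O(L^2/\log L)$ comparisons.*

*Proof.* By Lemma 4.3, we may assume that $w$ is irrational. If $c_1(M)=0$, which one comparison detects, we give everything to agent 1.

Otherwise put $\alpha=\operatorname{frac}(16w)$ and $\eta=\min\{\alpha,1-\alpha\}>0$. By Lemma 4.2, it suffices to find an $\alpha$-split with pool size at most $16$. Let $K$ be the least integer with $2^K\ge6\Lambda^2/\eta$, so $K=O(\log L)$. Write $2^K\alpha=d+\theta$ with $d$ an integer and $\theta\in[0,1)$. Apply Lemma 4.5 to $\theta$.

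We next find an element of $\mathcal R$ that is nearly the furthest from a tie for agent 2. For each $a\in\mathcal R$, change its sign if necessary so that $c_2(a)\ge0$. Order the positive part of $a$, and find by binary search its shortest prefix $B_a$ with $c_2(a-B_a)\le0$. Now fix the element $a$ that maximizes $c_2(B_a)$. Let $z'$ be the last chore of $B_a$, or any chore if $B_a$ is empty. Then
$$\max_{a'\in\mathcal R}|c_2(a')|\le c_2(B_a)\le c_2(a)+c_2(z').\tag{4.7}$$
This takes $O(|\mathcal R|L)$ comparisons.

By repeatedly halving $M$ and keeping the half that is costlier for agent 2, we also find a chore $z''$ with $c_2(z'')\ge c_2(M)/(2m)$. Let $Z=\{z,z',z''\}$, and define
$$f=2^{-K}\bigl(d\,\mathbf 1+2^gV_1+\Lambda a\bigr).$$
Every coordinate of $f$ is within $3\Lambda/2^K\le\eta/2$ of $\alpha$, and so lies in $[\eta/2,1-\eta/2]$. We regard $f$ as a fractional bundle for agent 1 and $\mathbf 1-f$ as one for agent 2.

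For agent 1, both properties of Lemma 4.5 and $\theta'\le\theta$ give
$$c_1(f)\le\alpha\,c_1(M)+2^{-K}\cdot2\Lambda^2c_1(z)\le\alpha\,c_1(M)+\tfrac\eta2c_1(Z).$$
For agent 2, property 2 and (4.7) give $2^gc_2(V_1)+\Lambda c_2(a)\ge\theta'c_2(M)-\Lambda c_2(z')$. Since $\theta'\ge\theta-1/m$,
$$c_2(\mathbf 1-f)\le(1-\alpha)c_2(M)+2^{-K}\bigl(2c_2(z'')+\Lambda c_2(z')\bigr)\le(1-\alpha)c_2(M)+\tfrac\eta2c_2(Z).$$
Moving $Z$ to the pool lowers the fractional cost of each agent $i$ by at least $\frac\eta2c_i(Z)$. So on $M\setminus Z$, the two fractional costs are at most $\alpha c_1(M)$ and $(1-\alpha)c_2(M)$.

The vector $f$ takes at most nine values, all multiples of $2^{-K}$. For each value $\varphi$, Lemma 4.2 gives a $\varphi$-split of $\{e\notin Z:f_e=\varphi\}$ with pool size at most one, using $O(KL)$ comparisons. In each of these splits, an agent pays at most her fractional cost for that set. Their union, with $Z$ added to the pool, is an $\alpha$-split of $M$ with pool size at most $12$. ∎

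**Theorem 4.7.** *Fix $n\ge2$ and the entitlements. For additive costs, a WPROP$(n-1)$ allocation can be computed deterministically with $O(\log^2m/\log\log m)$ comparisons. If all entitlements are rational, $O(\log m)$ comparisons suffice.*

*Proof.* Let $\bar w_j=w_1+\dots+w_j$. Agent 1 starts with $M$, and the others arrive in order. When agent $j$ arrives, she and each agent $i<j$ compute a $(\bar w_{j-1}/\bar w_j)$-split of $i$'s current bundle, with $i$ in the first role. Its pool is set aside.

We claim that afterwards every agent $i\le j$ has cost at most $(w_i/\bar w_j)c_i(M)$. For $i<j$, this follows by induction. Agent $j$ takes at most a $w_j/\bar w_j$ fraction, by her own cost, of each of several disjoint bundles, so the claim holds for her too.

There are $\binom n2$ splits, and their pools contain at most $n(n-1)$ chores in total. Giving at most $n-1$ of these to each agent yields a WPROP$(n-1)$ allocation. The query bounds follow from Lemma 4.6, and from Lemma 4.3 when all entitlements are rational. ∎

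Theorems 3.5 and 4.7 together give the following classification.

**Corollary 4.8.** *Fix $n\ge2$ and the entitlements. For additive costs, the deterministic and randomized comparison complexities of WPROP$(n-1)$ are $\Theta(\log m)$ if and only if all entitlements are rational. If some entitlement is irrational and non-Liouville, both are $\Theta(\log^2m/\log\log m)$. In particular, these statements hold for WPROP1 with two agents.*

## 5 Conclusion and Open Problems

For two agents with additive costs, the logarithmic PROP1 bound of [10] extends exactly to the rational entitlements. For almost every entitlement, comparisons cost a further factor of $\Theta(\log m/\log\log m)$.

For three or more agents, our lower bound applies to WPROP1, but our algorithm guarantees only WPROP$(n-1)$. We do not know whether the same number of comparisons suffices for WPROP1. The corresponding question for WEF1 is open already for two agents.

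It also remains to determine the dependence on the denominator $q$ of a rational entitlement. For two agents, the coefficient of $\log m$ lies between $\Omega(\log q/\log\log q)$ and $O(q^3)$.
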